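# E-mail Games and Information Design in Two-Player Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium outcomes that information can induce when each player chooses from a compact interval and has a smooth payoff that is concave in her own action. For two players, every such outcome is induced by a generalized e-mail game, in which each signal leaves at most two possibilities. For any continuous objective and compact state space, we reduce the two-player design problem to a minimization over prices of the states, where the admissible prices are determined by a Bellman equation in one real variable. Under a diagonal dominance condition, finite e-mail games approximate every outcome. Without it, the designer can lose her entire value by using countably many signals. We apply the results to the polarization of two receivers and to Cournot competition.

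## 1 Introduction

Which behavior can be produced by choosing what people know? This is the question of an information designer, and also of an analyst who wants predictions that hold under every information structure.

For one agent the answer is constructive. With a binary state, every feasible distribution of posteriors is a mixture of distributions on at most two points, and the best one is found by concavification (Aumann and Maschler, 1995; Kamenica and Gentzkow, 2011).

Arieli, Babichenko, Sandomirskiy and Tamuz (2021), henceforth ABST, asked what survives with several agents. They characterized feasible beliefs by a no-trade condition and showed that finite building blocks no longer suffice. Their example, an extreme distribution with infinite support, comes from a variant of Rubinstein's (1989) e-mail game. They left non-quadratic objectives and larger state spaces for future work, and excluded strategic externalities.

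We show that for two agents the structure of their example is general, and that it yields a solution method covering all three extensions. We consider *concave games*: actions lie in compact intervals, and each payoff is concave in the player's own action, with a continuous derivative. The state space is any compact metric space, and the designer selects among equilibria.

Our first result is that every equilibrium outcome of such a game can be induced by signals that leave each player with at most two possibilities. With two players these possibilities link up into paths and cycles, along which the players take turns being uncertain, as in the e-mail game.

Our main result optimizes along these paths. Suppose a player is asked to take an action that she would like to increase. The designer can restore her incentives by pooling this situation with one in which she would like to decrease it. The new situation creates an incentive problem for the opponent, which calls for a third situation, and so on. Given prices for the states, the value of this process solves a Bellman equation whose argument is one action and one sign. For two players and any continuous objective, this equation determines the designer's value and produces an explicit dual certificate. Whenever optimal prices exist, every optimal outcome is concentrated on the maximizers of the equation.

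Under diagonal dominance, equilibrium is unique and finite e-mail games approximate every outcome. If also the state space is finite and the objective is Lipschitz, concavifying over e-mail games of length $L$ gives the value up to $O(1/L)$. Some assumption is needed here: we construct a smooth, strictly concave game with value one in which countably many signals always yield zero.

We give two applications. In the two-receiver model of ABST, for every smooth objective whose marginal value for each belief strictly decreases in the other, two monotone ladders of beliefs are optimal. A cubic objective can require both ladders to be infinite. In a linear Cournot duopoly with binary demand, we find the rate at which a common prior makes extreme rationalizable outputs unlikely.

Several questions remain open. We do not characterize all extreme outcomes, and the Bellman equation need not have a closed-form solution. The method extends to more players under a sign condition, but it fails for three players in general.

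### Related literature

**Feasible beliefs.** The feasibility problem goes back to Dawid, DeGroot and Mortera (1995). Burdzy and Pitman (2020) list optimization over feasible pairs of beliefs as an open problem. Cichomski and Osękowski (2023a) prove a conjecture of Zhu (2022) that finitely supported extreme points lie on paths. They reduce power objectives to an optimization over paths, and in (2023b) they construct non-atomic extreme points. For a binary state without externalities, their path theorem anticipates part 1 of our Theorem 3. Arieli, Babichenko and Sandomirskiy (2024) prove duality with attainment in the absence of externalities. Kravchenko (2024) solves several problems and finds quadratic objectives with arbitrarily long finite optimal ladders.

**Pairwise signals.** Kolotilin, Corrao and Wolitzky (2025) show that pooling two states at a time suffices for a single receiver with a one-dimensional action. Theorem 1 extends this to games, using the classical splitting of a mean-zero law into two-point laws (see Pinelis, 2009). Stein, Ozdaglar and Parrilo (2011) build extreme correlated equilibria of mixed matching pennies from cycles and ergodic maps. Proposition 4 borrows the latter idea.

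**Design in games.** Bergemann and Morris (2016) describe equilibrium outcomes by linear obedience constraints. Mathevet, Perego and Taneva (2020) separate the public and private parts of a design. Smolin and Yamashita (2022) use dual certificates in concave games and solve quadratic problems with affine ones. Our contribution to this approach is a recursion that constructs the certificate for a general objective. E-mail games are familiar from the study of robustness and adversarial equilibrium selection (Kajii and Morris, 1997; Morris, Oyama and Takahashi, 2024). Here they arise without adversarial selection.

**Inequalities with two variables.** With two players, each dual constraint involves two incentive multipliers. Finite systems of this kind are solved by propagating bounds along paths (Aspvall and Shiloach, 1980; Shostak, 1981). Our averaging of upper and lower bounds comes from the same literature (see Hochbaum, Megiddo, Naor and Tamir, 1993). The sign condition in Proposition 5 is that of Boros, Crama, Hammer and Saks (1994). The tangency argument in Theorem 4 is modeled on Mather's (1991) graph theorem.

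We set up the model in §2 and state the main results in §3. Applications follow in §4, and §5 examines the assumptions. Longer proofs are in the Appendix.

## 2 Model

**Concave games.** The state $\omega$ lies in a compact metric space $\Omega$. Player $i\in\{1,\dots,n\}$ chooses $a_i$ in a nondegenerate compact interval $A_i$. We call $z=(\omega,a_1,\dots,a_n)$ a *world* and write $Z$ for the set of worlds. Each payoff $u_i:Z\to\mathbb R$ is continuous and is concave in $a_i$. The *marginal incentive* $g_i=\partial u_i/\partial a_i$ exists and is continuous on $Z$. Unless stated otherwise, $n=2$ and $j$ denotes the opponent of $i$.

Examples include linear Cournot competition, beauty contests, and mixed extensions of binary-action games. The first-order persuasion model of ABST is the case
$$\Omega=\{0,1\},\qquad A_i=[0,1],\qquad g_i=\omega-a_i,$$
in which a player's action equals her posterior.

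**Feasible outcomes.** An information structure is a joint distribution of $\omega$ and private signals $s_1,\dots,s_n$. Private randomization is treated as part of the signal.

**Definition 1.** An outcome $\pi\in\Delta(Z)$ is *feasible* if it is the distribution of $z$ in a Bayes–Nash equilibrium under some information structure. Its *prior* is its marginal on $\Omega$.

For $a\in A_i$ and $\gamma\in\mathbb R$, define the *violation* $\delta_i(a,\gamma)$ as follows. It is $0$ if $a$ is the right endpoint and $\gamma>0$, or if $a$ is the left endpoint and $\gamma<0$. Otherwise it is $|\gamma|$. By concavity, $a_i$ is a best reply exactly when $\delta_i(a_i,\mathbb E[g_i\mid s_i])=0$. By the revelation principle, $\pi$ is feasible exactly when $D(\pi)=0$, where
$$D(\pi)=\sum_i\mathbb E_\pi\,\delta_i\big(a_i,\mathbb E_\pi[g_i\mid a_i]\big)=\sum_i\sup_{\varphi}\ \mathbb E_\pi[\varphi(a_i)g_i].\tag{1}$$
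Here $\varphi:A_i\to[-1,1]$ ranges over Borel functions that are nonnegative at the left endpoint and nonpositive at the right endpoint. By Lusin's theorem, continuous $\varphi$ give the same supremum. Hence $D$ is weakly lower semicontinuous and the feasible set is compact. Every prior has a feasible outcome, since the game without information has an equilibrium.

The designer has a continuous objective $v:Z\to\mathbb R$. Her value $V(\mu)$ is the maximum of $\mathbb E_\pi v$ over feasible outcomes with prior $\mu$.

**The single player case.** For $n=1$, concavification says that $V(\mu)$ is the infimum of $\int q\,d\mu$ over continuous *prices* $q:\Omega\to\mathbb R$ at which no posterior earns more than it costs (Dworczak and Kolotilin, 2024). For two players we keep the prices and replace posteriors by e-mail games.

## 3 Feasible outcomes and optimal design

**E-mail games.** In a *finite e-mail game* of length $L$, an integer $K$ is drawn from some distribution on $L$ consecutive integers, and the state is a function of $K$. Player 1 observes $\lfloor K/2\rfloor$ and player 2 observes $\lceil K/2\rceil$. Zero probabilities are allowed. In Rubinstein's story, $K$ is the number of messages sent before one is lost.

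The essential feature is that each signal leaves at most two possibilities.

**Definition 2.** An information structure is *pairwise* if the state and signals are Borel functions of a random point of a standard Borel space, and each signal takes each of its values at no more than two points. A pairwise structure for two players is a *generalized e-mail game*.

Join two points whenever some player cannot distinguish them. With two players, each component is a finite or infinite path, or a cycle, and its edges alternate between the players. There may be uncountably many components, each of probability zero.

**Theorem 1.** *In a concave game with any number of players, every feasible outcome is an equilibrium outcome of a pairwise information structure. In particular, with two players every feasible outcome is induced by a generalized e-mail game.*

The proof, in Appendix A, gives the players information beyond their recommended actions. At finitely supported extreme points, the recommendations themselves are already almost pairwise.

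**Proposition 1.** *Let $n=2$ and let $\Omega$ be finite. Suppose $\pi$ has finite support and is extreme among the feasible outcomes with its prior. Then at most $2|\Omega|$ pairs $(i,a_i)$ occur in more than two worlds of the support.*

*Proof.* Let the support have $N$ worlds, and let $m$ pairs occur at least twice. Perturb the masses while preserving the prior and, for each of these $m$ pairs, the sum of $\pi(z)g_i(z)$ over its worlds. Small perturbations of this kind are feasible in both directions, because a pair occurring once is obeyed whatever its mass. Extremality gives $N\le m+|\Omega|$. The $m$ pairs therefore occur at most $2N\le 2m+2|\Omega|$ times in total. ∎

**A Bellman equation.** Fix prices $q\in C(\Omega)$ and a number $M>0$, and put $f(z)=v(z)-q(\omega)$. For functions $W_i:A_i\times\{-1,+1\}\to(-\infty,\infty]$, write
$$W_i[z]=|g_i(z)|\cdot W_i\big(a_i,\operatorname{sgn}g_i(z)\big),$$
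with $W_i[z]=0$ if $g_i(z)=0$. Consider the equation
$$W_i(a,\sigma)=\max\left\{-M\delta_i(a,\sigma),\ \sup_{z:\ a_i=a,\ \sigma g_i(z)<0}\frac{f(z)+W_j[z]}{|g_i(z)|}\right\},\tag{2}$$
where an empty supremum is $-\infty$.

Think of $W_i(a,\sigma)$ as the value of offsetting one unit of incentive to move from $a$ in direction $\sigma$. The designer can pay a fine of $M$ per unit of violation. Alternatively, she can add a world $z$ with the opposite incentive and mass $1/|g_i(z)|$. She then collects its net payoff and must offset the opponent's incentive there.

Start from $W_i^0(a,\sigma)=-M\delta_i(a,\sigma)$ and iterate the right-hand side of (2). The iterates $W^k$ increase to the least solution, which we denote by $W$. We say that $(q,M)$ is *admissible* if
$$f(z)+W_1[z]+W_2[z]\le0\quad\text{for all }z\in Z.\tag{3}$$

**Theorem 2.** *Consider a two-player concave game, a continuous objective $v$, and a prior $\mu$.*

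1. *The designer's value is*
$$V(\mu)=\inf\Big\{\int q\,d\mu:\ (q,M)\text{ is admissible}\Big\}.$$

2. *If $(q,M)$ is admissible, then $\lambda_i(a)=\frac12\big(W_i(a,+1)-W_i(a,-1)\big)$ is Borel and bounded in absolute value by $M$. It is nonpositive at the left endpoint and nonnegative at the right endpoint, and*
$$v(z)+\lambda_1(a_1)g_1(z)+\lambda_2(a_2)g_2(z)\le q(\omega)\quad\text{for all }z\in Z.\tag{4}$$

3. *Suppose $(q,M)$ attains the infimum. Under every optimal outcome, almost every world $z$ satisfies (4) with equality. Moreover, for each $i$ with $g_i(z)\ne0$, it attains the supremum in (2) at $(a_i,-\operatorname{sgn}g_i(z))$.*

The proof is in Appendix B. With finitely many states, the minimization is finite-dimensional, as it is in concavification.

Part 3 shows how to read the optimal information from the recursion. Suppose each supremum in (2) has at most one maximizer. Then a recommendation leaves a player with at most one world in which she would like to move up and one in which she would like to move down. Any remaining worlds have $g_i=0$ and can be revealed to her. Following the maximizers thus traces out the optimal e-mail game.

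**Concavification for two players.** Call the game *diagonally dominant* if there are $\kappa>0$ and $r\in[0,1)$ such that, for each $i$, the function $g_i+\kappa a_i$ is nonincreasing in $a_i$ and $g_i$ is $\kappa r$-Lipschitz in $a_j$. First-order persuasion has $r=0$, and linear Cournot duopoly has $r=1/2$. In such a game every information structure has a unique equilibrium (Lemma 3).

**Theorem 3.** *Consider a diagonally dominant two-player concave game.*

1. *The set of feasible outcomes, over all priors, is the weak closure of the set of equilibrium outcomes of finite e-mail games.*
2. *If $v$ is $\Lambda$-Lipschitz in each action, with $\Lambda>0$, then the infimum in Theorem 2 is attained with $M=\Lambda/(\kappa(1-r))$.*
3. *Suppose in addition that $\Omega$ is finite, and let $G=\max_{i,z}|g_i(z)|$. For every $\mu$ and $L$, the designer can obtain at least $V(\mu)-2MG/L$ by a public signal with at most $|\Omega|$ values, followed by an e-mail game of length at most $L$.*

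This is also proved in Appendix B.

## 4 Applications

**Polarizing two receivers.** Consider first-order persuasion, and write $x_i=a_i$ for the posteriors. Call $v$ *polarizing* if, in each state, it is continuously differentiable, $\partial_1v$ is strictly decreasing in $x_2$, and $\partial_2v$ is strictly decreasing in $x_1$. Examples from ABST are negative covariance and $|x_1-x_2|^\alpha$ with $\alpha>1$.

A *ladder* is a finite, one-sided or two-sided sequence of worlds with three properties:

- the state alternates;
- consecutive worlds share alternately $x_1$ and $x_2$;
- along the sequence, $x_1$ is nondecreasing and $x_2$ is nonincreasing.

**Theorem 4.** *Consider two receivers, a binary state, any prior, and a polarizing objective. Every optimal outcome is a mixture of feasible outcomes that are each concentrated on a ladder. Some optimal outcome is a mixture of at most two such outcomes.*

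The proof is in Appendix C. Thus countably many signals always suffice for polarization, although non-atomic extreme points exist. Finitely many need not suffice, even for a state-independent polynomial objective.

**Proposition 2.** *Put $x=x_1$ and $y=1-x_2$, and let*
$$v=(x^2-xy+y^2)(3x+3y-4).$$
*This objective is polarizing. At prior $1/2$ its optimal outcome is unique and consists of two infinite ladders.*

*Proof.* The cross derivative in $(x_1,x_2)$ is $-4$. With $\lambda_1=3x^2$ and $\lambda_2=-3y^2$,
$$v+\lambda_1g_1+\lambda_2g_2=\begin{cases}-(2x-y)^2,&\omega=0,\\-(x-2y)^2,&\omega=1.\end{cases}$$
So every feasible outcome has $\mathbb Ev\le0$. Equality holds exactly when it is concentrated on the worlds $(\omega,x,y)=(0,t/2,t)$ and $(1,t,t/2)$, where $t\in[0,1]$. Call $t$ the scale of such a world.

Scale $0$ has probability zero, since there the receivers are certain of opposite states. At a scale $t\in(0,1)$, the receiver whose coordinate equals $t$ has an interior belief. In the other state, this belief occurs only at scale $2t$. Hence scales in $(1/2,1)$ have probability zero, and by induction so do scales in $(2^{-k-1},2^{-k})$.

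The remaining worlds, of scales $2^{-k}$, form two ladders. The first has state $0$ at even $k$, and the second has state $0$ at odd $k$. Bayes' rule holds exactly when the masses along each ladder are proportional to
$$w_k=\prod_{l=1}^k(2^l-1)^{-1},\qquad k\ge0.$$
Since $\sum_k(-1)^kw_k>0$, the ladders have priors $p_0<1/2$ and $1-p_0$. The equal mixture is therefore the only one with prior $1/2$. ∎

**Extreme outputs in a duopoly.** Let $\omega\in\{5,7\}$, $A_i=[1,3]$, and $u_i=a_i(\omega-a_1-a_2)$. With unrestricted beliefs about demand, every output in $[1,3]$ is rationalizable. How likely can a nearly extreme output be under a common prior?

**Proposition 3.** *Fix a prior with full support. As $k\to\infty$, the largest probability of $\{a_1\ge3-2^{-k}\}$ over feasible outcomes is $2^{-(1/2+o(1))k^2}$. This rate is attained by a public mixture of full disclosure and an e-mail game of length $k+O(\log k)$.*

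The proof, in Appendix C, is direct. The worst-case tail is log-normal in the distance to the boundary, and so decays faster than any power of that distance.

## 5 The role of the assumptions

**Countably many signals can be worthless.** Theorems 1 and 2 do not require diagonal dominance. Without it, however, approximation by exact equilibria of finite structures can fail completely.

**Proposition 4.** *There are a two-player game with two states and $C^\infty$ payoffs strictly concave in own actions, a prior $\mu$, and a continuous $v:Z\to[0,1]$ with the following property. The value is $V(\mu)=1$, but the designer gets $0$ in every equilibrium of every information structure with countably many signals.*

The construction is in Appendix C.

**More than two players.** For $n$ players, replace $W_j[z]$ in (2) by $\sum_{j\ne i}W_j[z]$, and sum over all players in (3).

**Proposition 5.** *Suppose an $n$-player concave game admits numbers $t_i\in[0,1]$ such that*
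$$\sum_{i:\,g_i(z)>0}t_i+\sum_{i:\,g_i(z)<0}(1-t_i)\le1\quad\text{for every }z.$$
*Then the value formula in part 1 of Theorem 2 holds for every continuous $v$ and every prior.*

Two-player games satisfy the condition with $t_i=1/2$. Taking $t_i=1$ covers games in which at most one player wants to raise her action in any world. An example is a race with costly effort in which the state identifies the only firm that can profit.

Some restriction is necessary. Take three receivers with $\omega\in\{0,1\}$, $g_i=\omega-a_i$, and $v=-\sum_i|a_i-1/2|$. Let $q\equiv-1/2$ and $M=1$. Then $W_i^0[z]=-|g_i(z)|$, and the triangle inequality gives
$$f(z)+\sum_{j\ne i}W^0_j[z]\le-\tfrac12-|a_i-\tfrac12|\le-|g_i(z)|.$$
So $W=W^0$ and $(q,M)$ is admissible. Yet at prior $1/2$, revealing nothing earns $0>-1/2$.

## References

Arieli, I., Y. Babichenko and F. Sandomirskiy (2024). Feasible conditional belief distributions. arXiv:2307.07672.

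Arieli, I., Y. Babichenko, F. Sandomirskiy and O. Tamuz (2021). Feasible joint posterior beliefs. *J. Political Economy* 129.

Aspvall, B. and Y. Shiloach (1980). A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. *SIAM J. Computing* 9.

Aumann, R. and M. Maschler (1995). *Repeated Games with Incomplete Information.* MIT Press.

Bergemann, D. and S. Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11.

Boros, E., Y. Crama, P. Hammer and M. Saks (1994). A complexity index for satisfiability problems. *SIAM J. Computing* 23.

Burdzy, K. and J. Pitman (2020). Bounds on the probability of radically different opinions. *Electronic Communications in Probability* 25.

Cichomski, S. and A. Osękowski (2023a). Coherent distributions on the square – extreme points and asymptotics. arXiv:2305.09547.

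Cichomski, S. and A. Osękowski (2023b). On the existence of extreme coherent distributions with no atoms. Preprint.

Dawid, A., M. DeGroot and J. Mortera (1995). Coherent combination of experts' opinions. *Test* 4.

Dworczak, P. and A. Kolotilin (2024). The persuasion duality. *Theoretical Economics* 19.

Hochbaum, D., N. Megiddo, J. Naor and A. Tamir (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* 62.

Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete information. *Econometrica* 65.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kolotilin, A., R. Corrao and A. Wolitzky (2025). Persuasion and matching: Optimal productive transport. *J. Political Economy* 133.

Kravchenko, E. (2024). Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375.

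Mather, J. (1991). Action minimizing invariant measures for positive definite Lagrangian systems. *Mathematische Zeitschrift* 207.

Mathevet, L., J. Perego and I. Taneva (2020). On information design in games. *J. Political Economy* 128.

Morris, S., D. Oyama and S. Takahashi (2024). Implementation via information design in binary-action supermodular games. *Econometrica* 92.

Pinelis, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electronic J. Probability* 14.

Rubinstein, A. (1989). The electronic mail game: Strategic behavior under "almost common knowledge." *American Economic Review* 79.

Shostak, R. (1981). Deciding linear inequalities by computing loop residues. *J. ACM* 28.

Smolin, A. and T. Yamashita (2022). Information design in concave games. arXiv:2202.10883.

Stein, N., A. Ozdaglar and P. Parrilo (2011). Structure of extreme correlated equilibria: A zero-sum example and its implications. *International J. Game Theory* 40.

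Zhu, T. (2022). *Some Problems on the Convex Geometry of Probability Measures.* PhD thesis, UC Berkeley.

## Appendix A: Proof of Theorem 1

Let $\pi$ be feasible. Draw $y$ from $Y=Z\times[0,1]$ according to $P=\pi\otimes\mathrm{Leb}$, and fix a Borel injection $\iota:Y\to[0,1]$. We construct each player's signal separately.

Let $P_a$ be the conditional law of $y$ given $a_i=a$. It is atomless because of the second factor. For $\sigma=\pm1$, put
$$F^\sigma(a,t)=\int(\sigma g_i)^+\,\mathbf 1_{\{\iota\le t\}}\,dP_a,\qquad m(a)=\min_\sigma F^\sigma(a,1).$$
The function $F^\sigma$ is Borel in $a$, and is continuous and nondecreasing in $t$, with $F^\sigma(a,0)=0$. When $\operatorname{sgn}g_i(y)=\sigma$, define $\rho(y)=F^\sigma(a_i,\iota(y))$. By continuity of $F^\sigma(a,\cdot)$, the map $\rho$ sends the measure $(\sigma g_i)^+P_a$ to Lebesgue measure on $[0,F^\sigma(a,1)]$.

Let $B=\{g_i\ne0,\ \rho<m(a_i)\}$. Player $i$ observes $(a_i,\rho)$ on $B$, and observes $y$ itself off $B$. In both cases she knows $a_i$.

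*Playing $a_i$ is a best reply.* For every bounded Borel $\psi$,
$$\mathbb E\big[g_i\,\psi(a_i,\rho)\mathbf 1_B\big]=\mathbb E\left[\int_0^{m(a_i)}\psi(a_i,t)\,dt-\int_0^{m(a_i)}\psi(a_i,t)\,dt\right]=0.$$
Thus $\mathbb E[g_i\mid s_i]=0$ on $B$. Off $B$, there is nothing to check if $g_i=0$. Otherwise $g_i$ has some sign $\sigma$ and $\rho\ge m(a_i)$. Almost surely this implies $F^\sigma(a_i,1)>F^{-\sigma}(a_i,1)$, that is, $\sigma\,\mathbb E[g_i\mid a_i]>0$. Feasibility then forces $a_i$ to be the endpoint in direction $\sigma$, which is a best reply at $y$.

*Each signal leaves at most two points.* Discard each $y$ with $\operatorname{sgn}g_i(y)=\sigma$ for which $\rho(y)=F^\sigma(a_i,t)$ at some rational $t$. Given $a_i$, this removes countably many values of $\rho$, so it removes a null set. Two remaining points with the same action and sign have different values of $\rho$. Otherwise $F^\sigma(a_i,\cdot)$ would be constant between their $\iota$-values, and both would have been discarded. So each signal is compatible with at most one point of each sign. Discarding these null sets for all players completes the proof. ∎

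## Appendix B: Proofs of Theorems 2 and 3

A *chain* consists of worlds $z_1,\dots,z_N$, with repetitions allowed, and positive weights $w_1,\dots,w_N$. The links $\{k,k+1\}$ are assigned alternately to the two players. On a link of player $i$ we require
$$a_i(z_k)=a_i(z_{k+1}),\qquad w_kg_i(z_k)=-w_{k+1}g_i(z_{k+1})\ne0.$$
A pair $(i,k)$ is a *loose end* if position $k$ belongs to no link of player $i$. The *error* and *surplus* of the chain are
$$e=\sum_{(i,k)\text{ loose}}w_k\,\delta_i\big(a_i(z_k),g_i(z_k)\big),\qquad S=\sum_kw_kf(z_k)-Me.$$
When its weights sum to one, a chain is a finite e-mail game, after shifting indices if necessary. It comes with strategies that are best replies except possibly at the loose ends. The links cancel in (1), so the chain's outcome $\pi$ satisfies
$$D(\pi)\le e.\tag{5}$$

**Lemma 1.** *The pair $(q,M)$ is admissible if and only if every chain has $S\le0$.*

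*Proof.* Consider a position with world $z$ and weight $1$. If player $i$ has a loose end there, it contributes $W_i^0[z]$ to the surplus. Otherwise her link leads to a world $z'$ with the same action $a_i$, the opposite sign of $g_i$, and weight $|g_i(z)|/|g_i(z')|$. Her side of the chain then contributes this weight times the sum of $f(z')$ and the contribution, per unit weight, of player $j$'s side at $z'$.

By induction, $W_i^k[z]$ is the supremum of the contributions of player $i$'s side, over sides with at most $k$ further positions. The two sides can be chosen independently. Hence $f(z)+W_1[z]+W_2[z]$ is the supremum of $S$ over chains containing $z$ with weight $1$. Since $S$ is homogeneous in the weights, the lemma follows. ∎

**Lemma 2.** *Part 2 of Theorem 2 holds.*

*Proof.* Let $H_i(a,\sigma)$ denote the supremum in (2). If $a_i=a$ and $\sigma g_i(z)<0$, then (3) gives
$$\frac{f(z)+W_j[z]}{|g_i(z)|}\le-W_i(a,-\sigma).$$
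Thus $H_i(a,\sigma)\le-W_i(a,-\sigma)\le M$, and so $|W_i|\le M$. Moreover,
$$W_i(a,+1)+W_i(a,-1)\le0.$$
This follows from the bound on $H_i$ if either term equals its supremum. Otherwise both terms equal their initial values, which are nonpositive.

At the right endpoint $W_i(a,+1)\ge0$, so $W_i(a,-1)\le0$ and $\lambda_i(a)\ge0$. The left endpoint is symmetric.

For fixed $(\omega,a_j)$, the quantity $W_j[z]=g_j^+W_j(a_j,+1)+g_j^-W_j(a_j,-1)$ is continuous in $a_i$. Thus $H_i(\cdot,\sigma)$ is a supremum of functions that are continuous on a relatively open set and equal $-\infty$ elsewhere. It is lower semicontinuous, and so $\lambda_i$ is Borel.

Finally, for every $z$ and each $i$,
$$f(z)+W_j[z]\le|g_i(z)|\,W_i\big(a_i,-\operatorname{sgn}g_i(z)\big),\tag{6}$$
where the right side is read as $0$ if $g_i(z)=0$. This follows from (2) when $g_i(z)\ne0$, and from (3) otherwise. The right side equals $W_i[z]-2\lambda_i(a_i)g_i(z)$. Adding (6) for $i=1,2$ therefore gives $2(f+\lambda_1g_1+\lambda_2g_2)\le0$. ∎

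*Proof of Theorem 2.* If $(q,M)$ is admissible, then $-\lambda_i/M$ is an allowed test function in (1). Every $\pi\in\Delta(Z)$ therefore satisfies
$$\mathbb E_\pi f\le-\sum_i\mathbb E_\pi[\lambda_ig_i]\le M\,D(\pi).\tag{7}$$
Let $V_M(\mu)$ be the infimum of $\int q\,d\mu$ over prices admissible with a given $M$. By (7), $V_M(\mu)\ge V(\mu)$. It is finite because $q\equiv\max v$ is admissible by Lemma 1.

Consider all pairs $(\mu',t)$ such that some chain of total weight one has state distribution $\mu'$ and $t\le\sum_kw_kv(z_k)-Me$. Let $C\subset\Delta(\Omega)\times\mathbb R$ be their closed convex hull. The set $C$ is closed under lowering $t$. Chains of length one show that it contains a point above every prior.

We claim that $(\mu,V_M(\mu))\in C$. Otherwise, the Hahn–Banach theorem strictly separates this point from $C$. By the two properties just noted, the separating functional has a positive coefficient on $t$. After normalization we obtain $q\in C(\Omega)$ with
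$$t\le\int q\,d\mu'\ \text{ on }C,\qquad\int q\,d\mu<V_M(\mu).$$
By Lemma 1, $(q,M)$ is admissible. This contradicts the definition of $V_M(\mu)$.

Approximate $(\mu,V_M(\mu))$ by finite mixtures of chains, and take a limit point $\pi^M$ of their outcomes. It has prior $\mu$. By (5), together with the convexity and lower semicontinuity of $D$,
$$\mathbb E_{\pi^M}v-M\,D(\pi^M)\ge V_M(\mu)\ge V(\mu).\tag{8}$$
In particular, $D(\pi^M)\le(\max v-\min v)/M$. Any limit point of $\pi^M$ as $M\to\infty$ is therefore feasible, has prior $\mu$, and earns at least $\inf_MV_M(\mu)$. This proves part 1.

For part 3, let $\pi$ be optimal and let $\int q\,d\mu=V(\mu)$. Both ends of (7) vanish, so (4) holds with equality almost surely. Since (4) is the average of the two inequalities (6), both of them are equalities. For $g_i(z)\ne0$, equality in (6) means that $z$ attains the supremum in (2). ∎

**Lemma 3.** *In a diagonally dominant game, every information structure has an almost surely unique equilibrium $a^*$. Every strategy profile $a$ satisfies*
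$$\sum_i\mathbb E|a_i-a_i^*|\le\frac1{\kappa(1-r)}\sum_i\mathbb E\,\delta_i\big(a_i,\mathbb E[g_i\mid s_i]\big).$$

*Proof.* Given $s_i$, the function $h(t)=\mathbb E[g_i(\omega,t,a_j)\mid s_i]$ decreases at rate at least $\kappa$. So the best reply $b_i$ is unique, and its first-order condition gives $|a_i-b_i|\le\delta_i(a_i,h(a_i))/\kappa$.

Replacing $a_j$ by $a_j'$ changes $h$ uniformly by at most $\kappa r\,\mathbb E[|a_j-a_j'|\mid s_i]$. It therefore changes $b_i$ by at most $r\,\mathbb E[|a_j-a_j'|\mid s_i]$. The best-reply map is thus an $r$-contraction in the norm $\|a\|=\sum_i\mathbb E|a_i|$. It has a unique fixed point $a^*$, and $\|a-a^*\|\le\|a-b\|/(1-r)$. ∎

*Proof of Theorem 3.* For a $\Lambda$-Lipschitz $v$, put $M=\Lambda/(\kappa(1-r))$. By Lemma 3, every chain of total weight one satisfies
$$\sum_kw_kv(z_k)-Me\ \le\ \text{the designer's equilibrium payoff in its e-mail game}.\tag{9}$$

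*Part 1.* The set $E$ of equilibrium outcomes of finite e-mail games is convex, since two games can be placed far apart on the integers by an even shift. Its closure consists of feasible outcomes.

Suppose a feasible $\pi$ lies outside this closure. Then some continuous $v$ satisfies $\mathbb E_\pi v>c$, where $c=\sup_{\pi'\in E}\mathbb E_{\pi'}v$. By uniform approximation, we may take $v$ Lipschitz. By (9) and Lemma 1, the constant price $c$ is admissible. This contradicts (7).

*Part 2.* Apply Lemma 3 to the structure that tells each player her action under $\pi^M$. By (8), its equilibrium earns at least $V_M(\mu)$. So $V_M(\mu)=V(\mu)$.

For attainment, take an admissible $q$ with its functions $\lambda_i$, and put
$$\tilde q(\omega)=\sup_{a}\,(v+\lambda_1g_1+\lambda_2g_2)(\omega,a)\le q(\omega).$$
Inequality (7) holds with $\tilde q$ in place of $q$, so $\tilde q$ is admissible by (5) and Lemma 1. Since $|\lambda_i|\le M$, these functions $\tilde q$ are uniformly bounded and equicontinuous. By Lemma 1, admissibility is preserved under uniform limits. The Arzelà–Ascoli theorem now gives a minimizer.

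*Part 3.* The pairs (prior, equilibrium payoff) of e-mail games of length at most $L$ form a compact set, because the equilibrium conditions are closed in the finitely many weights and actions. Let $U(\mu)$ be the upper boundary of its convex hull. Games of length one show that $U$ is defined at every prior. By Carathéodory's theorem, $U(\mu)$ is attained by mixing at most $|\Omega|$ games. Also, $U$ is the infimum of its affine majorants $\mu\mapsto\int q\,d\mu$.

Fix such a $q$. By (9), every chain of length at most $L$ has $S\le0$. Now take any chain of total weight one. Deleting the link $\{k,k+1\}$ adds at most $G(w_k+w_{k+1})$ to the error, and these amounts sum to at most $2G$. So for some residue modulo $L$, deleting all links with that residue adds at most $2G/L$.

The resulting pieces have length at most $L$, so the original chain has $S\le2MG/L$. Thus $q+2MG/L$ is admissible. Theorem 2 gives $V(\mu)\le U(\mu)+2MG/L$. ∎

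## Appendix C: Remaining proofs

*Proof of Theorem 4.* By Theorems 2 and 3, there are $q,\lambda_1,\lambda_2$ satisfying (4) with $\int q\,d\mu=V(\mu)$. Every optimal $\pi$ is concentrated on the Borel set $\Gamma$ where (4) is an equality. We record two properties of $\Gamma$.

(a) *Two worlds of $\Gamma$ with the same state cannot be strictly ordered in the same direction in both beliefs.* Otherwise, compare (4) at these worlds with (4) at the other two corners of their rectangle. The terms involving $\lambda_i$ and $q$ cancel, and what remains contradicts the strict submodularity of $v$.

(b) *If an interior belief of a receiver occurs in $\Gamma$ in both states, it occurs in exactly one world per state.* Let $(0,x,y)$ and $(1,x,y')$ lie in $\Gamma$, with $0<x<1$. By (4), the function
$$t\mapsto(1-t)\big[v(0,t,y)-y\lambda_2(y)-q(0)\big]+t\big[v(1,t,y')+(1-y')\lambda_2(y')-q(1)\big]$$
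is nonpositive and vanishes at $x$. Its derivative at $x$ is zero, which gives
$$\lambda_1(x)=(1-x)\,\partial_1v(0,x,y)+x\,\partial_1v(1,x,y').$$
By strict monotonicity, fixing either of $y,y'$ determines the other. So both are unique. The argument for receiver 2 is symmetric.

By feasibility, $\pi$ is concentrated on a Borel set $\Gamma^*\subset\Gamma$ on which every belief in $\{0,1\}$ equals the state, and every interior belief occurs in $\Gamma$ in both states. Join two worlds of $\Gamma^*$ if they share an interior belief of some receiver. By (b), each world has at most one neighbor through each receiver, and neighbors have opposite states.

Take three distinct consecutive worlds, say $(\omega,x,y)$, $(1-\omega,x',y)$ and $(\omega,x',y')$. By (b), $x\ne x'$ and $y\ne y'$. By (a), the differences $x'-x$ and $y'-y$ have opposite signs. The same holds with the receivers exchanged. So every component is a ladder, and by monotonicity its closure is countable.

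Let $\Phi(z)$ be the closure of the component of $z$. The components are the orbits of two Borel involutions, so $\Phi$ is a Borel map into the space of compact subsets of $Z$. When $x_i$ is interior, $\Phi$ is a function of $x_i$, and otherwise $g_i=0$. Therefore $\mathbb E[g_i\mid x_i,\Phi]=0$.

It follows that almost every conditional law of $\pi$ given $\Phi$ is feasible and concentrated on a countable set. Its normalized restriction to each component of positive mass is again feasible, because each interior belief belongs to a single component. This expresses $\pi$ as a mixture of feasible outcomes on ladders.

Each of these outcomes is concentrated on $\Gamma$, so it earns $\int q\,d\mu'$, where $\mu'$ is its prior. These priors average to $\mu$. Since the state is binary, a mixture of at most two of the outcomes has prior $\mu$, and it earns $\int q\,d\mu=V(\mu)$. ∎

*Proof of Proposition 3.* We have $g_i\ge0$ at $a_i=1$ and $g_i\le0$ at $a_i=3$, so the first-order conditions hold with equality. With $d_1=3-a_1$ and $d_2=a_2-1$, they read
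$$d_1=\mathbb E[\mathbf 1_{\omega=5}+d_2/2\mid s_1],\qquad d_2=\mathbb E[\mathbf 1_{\omega=7}+d_1/2\mid s_2].\tag{10}$$

For the upper bound, put $F(d)=\max_i\mathbb P(d_i\le d)$. Fix $\eta\in(0,1)$, let $b=2(1+\eta)$, and take $0<d<1/2$. When $d_1\le d$, Markov's inequality shows that firm 1 assigns probability at least $\eta/(1+\eta)$ to the event $\{\omega=7,\ d_2\le bd\}$. This event has probability at most $bd\,F(bd)$, since $\mathbb P(\omega=7\mid s_2)\le d_2$. The same reasoning applies to firm 2, so
$$F(d)\le(8d/\eta)\,F(bd).$$
Iterating $\lfloor(k-1)/\log_2b\rfloor$ times from $d=2^{-k}$ gives
$$\log_2F(2^{-k})\le-\frac{k^2}{2\log_2b}+O_\eta(k),$$
uniformly over information structures. Since $\eta$ is arbitrary, the upper bound follows.

For the lower bound, take $K\in\{1,\dots,L\}$ with $\mathbb P(K=m)$ proportional to $2^{-(L-m)(L-m+1)/2}$. Let $\omega=7$ exactly when $K$ is odd. For $0\le m\le L$, let $c_m$ be the equilibrium value of $d_i$ for the firm whose signal pools $m$ with $m+1$.

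Since $\mathbb P(K=m)/\mathbb P(K=m+1)=2^{m-L}$, equations (10) give
$$c_0=c_1/2,\qquad c_m\le2^{m+1-L}+c_{m+1}/2\quad(1\le m<L),\qquad c_L\le2.$$
Hence $c_0\le L2^{1-L}$, which is at most $2^{-k}$ for some $L=k+O(\log k)$. Firm 1 produces $3-c_0$ when $K=1$, an event of probability at least $2^{-L(L-1)/2-1}$.

To match the prior, publicly run this game with probability $\min_\omega\mu(\omega)$, and disclose the state on the remaining mass. ∎

*Proof of Proposition 4.* Let $\Omega=\{-1,1\}$ and $A_i=[-1,1]$. Take a Cantor set $C\subset[0,1/10]$ and a homeomorphism $T$ of $C$ that has no periodic points and preserves a probability measure $\nu$. The binary odometer is an example. Define closed sets of action profiles by
$$\Gamma_1=\{(x,x):x\in C\},\qquad\Gamma_{-1}=\{(x,Tx):x\in C\},\qquad R=\{a_1\le-\tfrac12,\ a_2\ge\tfrac12\}.$$
Every closed set is the zero set of a nonnegative $C^\infty$ function. Choose such a function $F_\omega$ with zero set $\Gamma_\omega\cup R$. Put
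$$g_1=\tfrac\omega4(1-a_1^2)(1-a_2^2)-a_1-a_2,\qquad g_2=g_1+\varepsilon F_\omega(a),$$
and obtain $u_i$ by integrating $g_i$ in $a_i$. For small $\varepsilon>0$, both payoffs are strictly concave in own actions, $g_1\ge0$ when $a_1=-1$, and $g_2\le0$ when $a_2=1$.

Every feasible outcome therefore has $\mathbb Eg_1\ge0\ge\mathbb Eg_2$. This forces $F_\omega(a)=0$ almost surely. On $\Gamma_\omega$ we have $g_1=g_2$, with sign $\omega$. Choose a continuous $v$ with values in $[0,1]$ that equals $1$ when $a\in[0,1/10]^2$ and $0$ when $a\in R$.

In each state $\omega$, place a copy of $\nu$ on $\Gamma_\omega$ and weight it by $1/|g_1|$. Normalize the total mass to one. Since $T$ preserves $\nu$, each player's positive and negative incentives cancel at almost every action. The outcome is feasible and earns $1$. Let $\mu$ be its prior.

With countably many signals, best replies are unique, so any equilibrium outcome $\pi$ is purely atomic. Put $m(z)=|g_1(z)|\,\pi(\{z\})$. No action in $C$ is used on $R$, so the two players' first-order conditions give
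$$m(1,x,x)=m(-1,x,Tx)=m(1,Tx,Tx)\quad\text{for all }x\in C.$$
Every orbit of $T$ is infinite and $m$ is summable, so all these numbers vanish. Thus $a\in R$ almost surely, and the designer earns $0$. ∎

*Proof of Proposition 5.* Replace chains by finite trees of weighted worlds in which each position has at most one link per player. Define links, loose ends, error and surplus as before. Inequality (5), Lemma 1 and the separation argument for Theorem 2 hold with the same proofs. So do the bounds on $W_i$ and its measurability in Lemma 2. It remains to construct the certificate.

Put
$$\lambda_i(a)=(1-t_i)\,W_i(a,+1)-t_i\,W_i(a,-1).$$
This function is bounded in absolute value by $M$ and has the required signs at the endpoints. At a world $z$, let $\tau_i$ equal $t_i$, $1-t_i$ or $0$, according as $g_i(z)$ is positive, negative or zero. By assumption, $\sum_i\tau_i\le1$.

Multiply the $n$-player version of (6) for player $i$ by $\tau_i$, multiply the $n$-player version of (3) by $1-\sum_i\tau_i$, and add. The terms involving $W_i$ sum to
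$$(1-\tau_i)W_i[z]-\tau_i\,|g_i(z)|\,W_i\big(a_i,-\operatorname{sgn}g_i(z)\big)=\lambda_i(a_i)g_i(z).$$
Thus $f+\sum_i\lambda_ig_i\le0$. This gives (7), and the value formula follows as in Theorem 2. ∎
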